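# Rank Moments in the Plurality Hierarchy: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much preference information is needed to compute the moments of an alternative's rank in a population of voters. Ouaguenouni et al. showed that the $k$-th central moment has level $k+1$: it is an explicit function of the voters' top choices in sets of at most $k+1$ alternatives, and sets of at most $k$ do not suffice. We give a short, self-contained proof. The explicit expression is Newton's interpolation formula. For the lower bound, we build a ranking by adding each alternative at the top or at the bottom according to a coin toss. The order of any $k$ alternatives depends on only $k-1$ coins, whereas the $k$-th moment detects the parity of $k$ coins. The argument uses no linear algebra and computes no choice probability. It applies to any number $m\ge k+1$ of alternatives, and it holds within the caterpillar group-separable domain.

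## 1 Introduction

The average rank of an alternative tells us how much a population likes it. The variance and the higher moments of the rank tell us how far the voters disagree about it. Since surveys usually show each participant only a few alternatives, it is natural to ask how many must be shown together for these moments to be recoverable.

Ouaguenouni et al. [6] answered this question. They define the *level* of a measure as the smallest $\ell$ such that aggregated top choices in sets of size at most $\ell$ determine it. Their main result on this hierarchy [6, Theorem 3.6] places the $k$-th central moment at level exactly $k+1$ and gives a formula for it. We give a simpler proof, whose idea is already visible with three alternatives.

**A pairwise comparison sees only one coin.** Start with $a$. Toss a coin to put $b$ above or below it, and a second coin to put $c$ above both or below both. The first coin decides the pair $\{a,b\}$, and the second decides $\{a,c\}$ and $\{b,c\}$. Now make the coins agree more often, keeping each of them fair. No pairwise proportion changes. Yet $a$ is first or last exactly when the coins agree, so its rank variance increases.

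**Contributions.** We extend this example from two coins to $k$ coins.

- We prove the theorem of [6] in full, both the formula and the exact level. The only tools are the binomial theorem and independence of coin tosses.
- One explicit pair of profiles gives the lower bound for every $m\ge k+1$, where the construction in [6] takes $m=k+2$. Even complete rankings of $k$ alternatives cannot tell the two profiles apart.
- The same pair shows that the hierarchy stays strict under caterpillar group-separable preferences.

**Related work.** Our proof should be compared with three lines of work. First, Ouaguenouni et al. [6] obtain their formula by a multilinear expansion and Möbius inversion over subsets. For the lower bound, they compute the choice probabilities of a family of profiles, determine the rank of a linear system, and perturb the uniform profile along a suitable solution. They then transfer the separation to the moment through the last coefficient of their formula, which they recognize as a forward difference. We keep only their one-line count of subsets, which we reprove. A similar count was used for scoring rules by Bentert and Skowron [1].

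Second, the idea of hiding a parity from small queries is due, in this setting, to Halpern, Hossain and Tucker-Foltz [5], who use it to characterize the scoring rules computable from such queries. Their Lemma 1 is the closest predecessor of our construction. It places two adjacent alternatives between two shuffled random blocks, and orders the two by the parity of the upper block's size. Its proof separates queries into two cases and computes the probability of each restricted ranking. One can derive the lower bound from that lemma by padding with further alternatives, mixing to make all choice probabilities positive, and passing from plurality scores to moments. Our profiles are a variant of theirs in which an insertion order replaces the shuffling. With this change, indistinguishability becomes a count of coins, and none of the three further steps is needed.

Third, the way we generate rankings is standard. It is a special case of repeated insertion [3], and fair coins give the caterpillar group-separable distribution [2, 4]. Biasing a product of signs is the textbook example of variables that are $(k-1)$-wise but not $k$-wise independent.

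## 2 The Model

This section recalls the definitions we need from [6]. Let $\mathcal A$ be a set of $m\ge3$ alternatives. A **profile** $\pi$ is a probability distribution over the strict rankings of $\mathcal A$.

**Definition 2.1.** For $a\in S\subseteq\mathcal A$, let $p_S^\pi(a)$ be the probability that $a$ is ranked above all other members of $S$, so that $p^\pi_{\{a\}}(a)=1$. The values with $|S|\ge2$ form the **plurality matrix**, and those with $|S|=\ell$ are its **data of degree** $\ell$. A statistic has **level** $\ell$ if it is a function of the data of degree at most $\ell$, but not of the data of degree at most $\ell-1$.

We call a profile **positive** if $p_S^\pi(a)>0$ whenever $a\in S$. Positivity is a standing assumption in [6], so our lower bound uses only positive profiles.

**Definition 2.2.** The **rank** $r_a$ is one plus the number of alternatives above $a$. The **Borda score** and the **$k$-th central moment** of $a$ are
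$$
\operatorname{Bor}_\pi(a):=\sum_{b\ne a}p^\pi_{\{a,b\}}(a)=m-\mathbb E_\pi[r_a],
\qquad
M_k^\pi(a):=\mathbb E_\pi\big[(r_a-\mathbb E_\pi[r_a])^k\big].
$$

**Example 2.3.** Table 1 gives two profiles of the kind described in the introduction. All their data of degree 2 equal $1/2$, but their variances differ.

*Table 1: Two profiles with the same pairwise proportions. The coins agree in the first two rankings.*

| | $a\succ b\succ c$ | $c\succ b\succ a$ | $b\succ a\succ c$ | $c\succ a\succ b$ | $M_2(a)$ |
|---|---|---|---|---|---|
| $\pi$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ | $1/2$ |
| $\pi'$ | $3/8$ | $3/8$ | $1/8$ | $1/8$ | $3/4$ |

## 3 Moments in the Plurality Hierarchy

We first generalize Example 2.3 and state the theorem, and then turn to structured preferences. Complete proofs are in Appendix A.

### 3.1 Level of the Central Moments

**Definition 3.1.** Let $2\le k\le m-1$, and list the alternatives in any order $a_0,\dots,a_{m-1}$. A sign vector $x\in\{-1,1\}^{m-1}$ defines a ranking as follows. Start from $a_0$ and, for $i=1,\dots,m-1$, add $a_i$ at the top if $x_i=1$ and at the bottom if $x_i=-1$. The profiles $\pi$ and $\pi'$ draw $x$ with probabilities
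$$
2^{-(m-1)}\qquad\text{and}\qquad 2^{-(m-1)}\Big(1+\tfrac12\,x_1\cdots x_k\Big),
$$
respectively. The latter sum to one because $x_1\cdots x_k$ takes the values $1$ and $-1$ equally often.

**Proposition 3.2.** *The profiles $\pi$ and $\pi'$ are positive, and they have the following properties.*

1. *They induce the same distribution of rankings on every set $S\not\supseteq\{a_0,\dots,a_k\}$. In particular, their data of degree at most $k$ coincide.*
2. *For $1\le j<k$ we have $M_j^{\pi'}(a_0)=M_j^{\pi}(a_0)$, whereas $M_k^{\pi'}(a_0)=M_k^{\pi}(a_0)+k!/2^{k+1}$.*

Proposition 3.2 is the lower bound in the theorem below. The upper bound is Newton's formula, evaluated at the number of alternatives that $a$ beats.

**Theorem 3.3** ([6, Theorem 3.6]). *For every $k\ge1$, every profile $\pi$ and every $a\in\mathcal A$,*
$$
M_k^\pi(a)
=(-1)^k\sum_{s=0}^k c_s(a)\,\mathbb E_\pi\!\left[\binom{m-r_a}{s}\right]
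=(-1)^k\sum_{s=0}^k c_s(a)\sum_{\substack{S\subseteq\mathcal A\setminus\{a\}\\ |S|=s}}p^\pi_{S\cup\{a\}}(a),
\tag{1}
$$
*where $c_s(a):=\sum_{j=0}^s(-1)^{s-j}\binom sj\big(j-\operatorname{Bor}_\pi(a)\big)^k$. For $2\le k\le m-1$, the moment $M_k$ has level $k+1$, both over all profiles and over positive profiles.*

The range $2\le k\le m-1$ is the largest for which the level statement can hold, since $M_1$ is identically zero and there are no data of degree above $m$.

Two further statements of [6] follow at once. By (1), the profiles of Proposition 3.2 must differ at degree $k+1$, so the hierarchy is strict [6, Proposition 3.4]. Also, for $k=3$ and $k=4$ the two profiles give $a_0$ the same variance. Hence the **skewness** $M_3/M_2^{3/2}$ has level 4 when $m\ge4$, and the **excess kurtosis** $M_4/M_2^2-3$ has level 5 when $m\ge5$.

### 3.2 Moments Under Structural Assumptions

For preferences that are single-peaked on a known axis, pairwise data determine the whole plurality matrix [6, Proposition 3.7]. Another classical domain behaves in the opposite way. A ranking is **caterpillar group-separable** for the order $a_0,\dots,a_{m-1}$ if each $a_i$ lies above all or below all of $a_0,\dots,a_{i-1}$. These are exactly the rankings of Definition 3.1, so Proposition 3.2 and formula (1) give the following.

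**Corollary 3.4.** *For $2\le k\le m-1$, the moment $M_k$ still has level $k+1$ when profiles are restricted to caterpillar group-separable rankings for a fixed, known order.*

## 4 Conclusions

Two elementary facts explain the level of the $k$-th rank moment. A polynomial of degree $k$ in the rank of $a$ is a combination of counts of sets of at most $k$ alternatives beaten by $a$, so degree $k+1$ suffices. Under top-or-bottom insertion, $k$ alternatives reveal only $k-1$ coins while the moment detects a parity of $k$ coins, so degree $k$ does not suffice.

**Limitations.** The theorem concerns exact recovery from exact data. We do not address how well lower-degree data approximate a moment, nor the separate sampling bounds for elicitation protocols in [6, Section 4].

## Appendix A: Deferred Proofs

### A.1 Proof of Proposition 3.2

Both profiles give positive probability to every $x$, and $a_i$ is ranked first when exactly the first $i$ signs equal $1$. Hence both profiles are positive.

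For any function $g$ of the signs, Definition 3.1 gives
$$
\mathbb E_{\pi'}[g]-\mathbb E_\pi[g]=\tfrac12\,\mathbb E_\pi[x_1\cdots x_k\,g].
\tag{2}
$$
This difference is zero whenever $g$ omits one of $x_1,\dots,x_k$, because under $\pi$ the omitted sign is an independent factor of mean zero.

*Part 1.* The order of two alternatives is decided by the sign of the one added later. The ranking of $S$ therefore depends only on the signs of its members other than the earliest. These signs include all of $x_1,\dots,x_k$ only if $S$ contains $a_1,\dots,a_k$ and an alternative earlier than $a_1$, which must be $a_0$. For every other $S$, apply (2) to the indicator of each ranking of $S$.

*Part 2.* The alternative $a_i$ is above $a_0$ exactly when $x_i=1$, so $r_{a_0}=\frac{m+1}2+\frac12\sum_i x_i$. Since $k\ge2$, equation (2) shows that each $x_i$ has mean zero under $\pi'$, as it does under $\pi$. Thus, under either profile,
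$$
M_j(a_0)=2^{-j}\,\mathbb E\big[(x_1+\dots+x_{m-1})^j\big].
$$
Expand the power into products of $j$ signs. For $j<k$, every product omits one of $x_1,\dots,x_k$, so the two moments agree. For $j=k$, the only products that omit none are the $k!$ orderings of $x_1\cdots x_k$. By (2), the mean of each is larger by $1/2$ under $\pi'$, so the moment is larger by $k!/2^{k+1}$. ∎

### A.2 Proof of Theorem 3.3

Let $W:=m-r_a$ be the number of alternatives below $a$, and let $f(w):=(w-\operatorname{Bor}_\pi(a))^k$. Then $M_k^\pi(a)=(-1)^k\,\mathbb E_\pi[f(W)]$.

Write $\Delta f(w):=f(w+1)-f(w)$, so that $I+\Delta$ shifts the argument by one. Each application of $\Delta$ lowers the degree, so $\Delta^{s}f=0$ for $s>k$. The binomial theorem, applied to $(I+\Delta)^W$ and to $((I+\Delta)-I)^s$, gives Newton's formula and its coefficients:
$$
f(W)=\sum_{s=0}^k\binom Ws\,\Delta^sf(0),
\qquad
\Delta^sf(0)=\sum_{j=0}^s(-1)^{s-j}\binom sj f(j)=c_s(a).
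$$
Now $\binom Ws$ counts the sets $S\subseteq\mathcal A\setminus\{a\}$ of size $s$ for which $a$ is first in $S\cup\{a\}$. Taking expectations gives both equalities in (1).

The coefficients $c_s(a)$ use only data of degree 2, so (1) expresses $M_k$ through data of degree at most $k+1$. For $2\le k\le m-1$, Proposition 3.2 with $a_0=a$ gives two positive profiles with the same data of degree at most $k$ and different values of $M_k(a)$. The level is therefore exactly $k+1$. ∎
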